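\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\scrB}{\mathscr{B}}
\newcommand{\scrC}{\mathscr{C}}
\newcommand{\hh}{\mathfrak{h}}

\begin{document}

\title[Tensor projections and exact confidence intervals]{Tensor Projections and Exact Confidence Intervals in High-Dimensional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The length of the least squares confidence interval for a regression coefficient is determined by the residual of its design vector on the other design vectors. This residual is typically zero when $p>n$. We ask what takes its place if the coverage probability must still equal the nominal level for every $s$-sparse coefficient vector. The answer is the residual of a tensor power of the design vector. Let $d$ be the first power at which half of the sum of squares is left unexplained. For every deterministic design and Gaussian noise of known level $\sigma$, the smallest expected length of an exact interval at the origin is $\sigma\sqrt{d/n}$, up to factors depending only on the confidence level. A companion bound, with a logarithmic loss, is uniform in the coefficients. We then bound $d$ through the bias and noise factors of Zhang and Zhang. If these factors are of the usual order for all variables, $p$ is polynomial in $n$ and $s\le n^{1/2-\epsilon}$, the minimax length is of the order of the smaller of $\sigma\sqrt{s/n}$ and the least squares length. Good factors for the target variable alone do not suffice.
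\end{abstract}

\maketitle

\section{Introduction}

The least squares confidence interval in a Gaussian linear model has two attractive properties. Its coverage probability equals the nominal level at every parameter value, and its length can be read from the design. If $x_j^\perp$ is the residual of the $j$-th design vector on the others, the interval for $\beta_j$ has length proportional to $\sigma/\|x_j^\perp\|_2$. When the number of variables $p$ exceeds the sample size $n$, this residual is typically zero and the method gives nothing.

Zhang and Zhang \cite{ZZ14} replaced $x_j^\perp$ by a score vector that is only nearly orthogonal to the other design vectors, and measured its quality by a bias factor and a noise factor. For sparse coefficients, their low-dimensional projection estimator (LDPE) gives intervals of length of order $n^{-1/2}$ with approximately the nominal coverage. Related estimators were developed in \cite{vdGBRD14,JM14,JM18,BZ22}. The optimality theory that followed concerns procedures whose coverage is at least nominal, either under sparsity \cite{CG17,XH26} or under convex constraints \cite{AKK20}. The methods known to us that attain the nominal level exactly require either $p<n$ \cite{HY19,LB21} or a random design with a known conditional distribution \cite{CFJL18}.

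Exact coverage is equivalent to similarity of the associated tests. The sparse model has no complete sufficient statistic when $p>n$, so the usual conditioning argument is not available. Wijsman \cite{Wij58} and Linnik \cite{Lin68} showed how equations satisfied by the natural parameters of an incomplete exponential family generate similar tests. Such tests may have very little power \cite{And12}, and here the null set is a union of $\binom{p-1}{s}$ subspaces. What is needed is a power bound that does not deteriorate with the dimension or with the number of subspaces. The closest work in the sparse model is that of Jung et al.\ \cite{JSHBE14}, who use a reproducing kernel Hilbert space to describe the smallest variance of an estimator with a prescribed mean. A confidence interval requires more, since its inclusion probabilities must lie in $[0,1]$ and must come from a connected set.

We ask which function of the design plays the role of $\|x_j^\perp\|_2$ for exact intervals under sparsity. We find that it is again a least squares residual, computed after the design vectors are raised to a tensor power. The first power at which this residual becomes substantial generalizes the variance inflation factor. It determines the optimal expected length at the origin up to constants, with no condition on the design, the dimension or the sparsity. The main step turns a polynomial that vanishes on the nuisance means into a short exact interval.

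We also relate the new quantity to the bias and noise factors. For every deterministic design with $x_j^\perp=0$ whose factors have the orders considered in \cite{ZZ14}, exactness costs a factor $\sqrt s$ in length, provided that $p$ is polynomial in $n$ and $s\le n^{1/2-\epsilon}$. The factors of all the variables matter for this conclusion. There are designs on which the LDPE interval for $\beta_j$ has arbitrarily accurate coverage, while every exact interval has expected length at least of order $\sigma\sqrt{sp}/n$.

Our intervals are randomized and use the value of $\sigma$. They are meant to determine what exactness costs, and we do not propose them as practical competitors of the LDPE.

\section{Methodology}

Consider the linear model
\begin{equation}\label{LM}
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\end{equation}
where $\sigma$ is known and $X=(x_1,\ldots,x_p)$ is deterministic with $\|x_k\|_2^2=n$. Fix an index $j$, a level $\alpha\in(0,1/2]$ and an integer $1\le s<p$. The parameter space and the cone of nuisance means are
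\[
\scrB_s=\{\beta:\|\beta_{-j}\|_0\le s\},\qquad V_s=\{X_{-j}\beta_{-j}:\beta\in\scrB_s\}.
\]
The same definitions are used for larger values of $s$. It is often convenient to divide $y$ by $\sigma$ and write
\begin{equation}\label{norm}
y\sim N(\mu,I_n),\qquad \mu=\theta a+\nu,\qquad \theta=\sqrt n\,\beta_j/\sigma,\quad \nu\in V_s,
\end{equation}
where $a_k=x_k/\sqrt n$ and $a=a_j$. The projection of $\nu$ orthogonal to $a$ is denoted by $\nu_\perp$.

We identify a homogeneous polynomial $P$ of degree $d$ with the symmetric tensor for which $P(\mu)=\langle P,\mu^{\otimes d}\rangle$, and write $\|\cdot\|$ for the Euclidean norm of a tensor. Since symmetrization is an orthogonal projection, $\|PQ\|\le\|P\|\,\|Q\|$. The symbols $\xi$ and $\xi'$ denote independent $N(0,I_n)$ vectors, independent of the data. Constants $C_\alpha$ depend on $\alpha$ only and may change from line to line.

\subsection{Exact coverage}
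A confidence set $I$, possibly randomized, is \emph{exact} if
\begin{equation}\label{exact}
\PP_\beta\{\beta_j\in I\}=1-\alpha\quad\hbox{for all }\beta\in\scrB_s .
\end{equation}
With $|I|$ the Lebesgue measure of $I$, define
\[
L_j^0(s)=\inf_{I\ \rm exact}\E_0|I|,\qquad L_j^*(s)=\inf_{I\ \rm exact}\ \sup_{\beta\in\scrB_s}\E_\beta|I| .
\]
The first is Pratt's criterion \cite{Pra61} at $\beta=0$, and the second is the minimax length. All our upper bounds on these quantities are attained by intervals.

For a score vector $z_k$, the bias and noise factors of \cite{ZZ14} are
\[
\eta_k=\max_{l\ne k}|z_k^Tx_l|/\|z_k\|_2,\qquad \tau_k=\|z_k\|_2/|z_k^Tx_k| .
\]
The LDPE is $z_j^T(y-X_{-j}\widehat\beta_{-j})/z_j^Tx_j$ for an initial estimator $\widehat\beta$. The case $\eta_j=0$ gives an exact interval, but a score with $\eta_j=0$ and $\tau_j<\infty$ exists only if $x_j^\perp\ne0$.

\subsection{Tensor projections}
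A score with $\eta_j=0$ is a linear function that vanishes on $V_s$ but not at $x_j$. When no such linear function exists, a polynomial of higher degree may still do this. Let
\[
W(d,s)=\mathrm{span}\{\nu^{\otimes d}:\nu\in V_s\}.
\]
By polarization, $W(d,s)$ is spanned by the symmetrized products $x_{k_1}\otimes\cdots\otimes x_{k_d}$ that involve at most $s$ distinct indices, none equal to $j$. Let $R_j^2(d,s)$ be the squared norm of the projection of $a^{\otimes d}$ on $W(d,s)$, with $R_j^2(0,s)=1$. This is the coefficient of determination in the regression of $x_j^{\otimes d}$ on these products.

A homogeneous polynomial $P$ of degree $d$ vanishes on $V_s$ if and only if it is orthogonal to $W(d,s)$. In that case
\begin{equation}\label{dual}
P(a)^2\le\|P\|^2\{1-R_j^2(d,s)\},
\end{equation}
with equality when $P$ is the residual of the regression. We call
\begin{equation}\label{degree}
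d_j(s)=\min\{d\ge1: R_j^2(d,s)\le1/2\}
\end{equation}
the \emph{inflation degree} of $x_j$, with $\min\emptyset=\infty$.

\begin{proposition}\label{prop-1}
(i) Let $\mathrm{VIF}_j=n/\|x_j^\perp\|_2^2\in[1,\infty]$ be the variance inflation factor. Then
\[
\min(s+1,\mathrm{VIF}_j/2)\le d_j(s)\le2\,\mathrm{VIF}_j .
\]
(ii) The degree $d_j(s)$ is finite if and only if $x_j\notin V_s$.\\
(iii) If $x_j^\perp=0$, there is no real-valued statistic $\widehat b$, randomized or not, such that $\PP_\beta\{\widehat b\le\beta_j\}$ is constant on $\scrB_1$.
\end{proposition}

It was observed in \cite[Section 2.1]{ZZ14} that linear estimators cannot avoid bias in high dimension, even with two nonzero coefficients. By part (iii), no estimator at all is median unbiased in that setting. Nor can any ratio $(\widehat b-\beta_j)/\widehat\tau$ with $\widehat\tau>0$ be an exact pivot. A different kind of construction is needed.

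\subsection{Polynomial scores and confidence intervals}
A \emph{polynomial score} of degree $d$ for a set $V\subseteq\R^n$ is a polynomial that vanishes on $V$ and has the form
\begin{equation}\label{score}
P(\mu)=(w^T\mu)^d+\sum_{i=2}^d(w^T\mu)^{d-i}P_i(\mu),
\end{equation}
where $w^Ta=1$, $P_i$ is homogeneous of degree $i$, and $P_i(\mu)=P_i(\mu_\perp)$. The linear estimator $w^Ty$ of $\theta$ has bias $w^T\nu$. The equation $P(\nu)=0$ says that this bias is a root of a polynomial whose coefficients can be estimated without bias. Indices with $P_i=0$ are omitted below.

We first define some functions of one variable. Let $\varphi$ be the $N(0,1)$ density, and let $\hh_k$ be the Hermite functions, obtained by orthonormalizing $x^ke^{-x^2/2}$ in $L_2(\R)$. For $T>0$ put $\omega_T(x)=\min(1,T^2/x^2)$ and
\begin{equation}\label{g}
\begin{gathered}
q_T=\sum_{k<d}\Big\{\int(1-\omega_T)\hh_k\Big\}\hh_k,\qquad g_{T,0}=1-\omega_T-q_T,\\
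g_{T,i}(x)=\frac1{\varphi(x)}\int_x^\infty\frac{(t-x)^{i-1}}{(i-1)!}\,g_{T,0}(t)\varphi(t)\,dt,\qquad1\le i\le d .
\end{gathered}
\end{equation}
Next we split the data in (\ref{norm}) by adding and subtracting noise, as in \cite{RY23}. Let
\[
\varsigma=\sqrt2\,\|w\|_2,\qquad u=w^T(y+\xi')/\varsigma,\qquad v=(y-\xi')/\sqrt2 .
\]
With $\Delta$ the Laplacian and $A=A(\alpha)$ a large constant, let
\begin{equation}\label{scale}
Q_i=\frac{e^{-\Delta}P_i}{\|w\|_2^{i}},\qquad N_i^2(x)=\sum_{k=0}^i\frac{\|\nabla^kQ_i(x)\|^2}{k!},\qquad
T=A\max\Big\{\sqrt d,\ \max_iN_i(v-\xi)^{1/i}\Big\}.
\end{equation}
The probability with which a value $c$ of $\theta$ is to be included is
\begin{equation}\label{psi}
\psi(c)=(1-\alpha)\,\E_\xi\Big\{1-g_{T,0}(u-c/\varsigma)-\sum_{i=2}^dg_{T,i}(u-c/\varsigma)\,Q_i(v+\xi)\Big\},
\end{equation}
where $\E_\xi$ averages over $\xi$ with $(u,v)$ fixed. The expression in braces is unbounded, but we shall see that $\psi$ always takes values in $[0,1]$. Finally, with $U$ an independent uniform variable on $(0,1)$, let
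\begin{equation}\label{CI}
I=\Big\{c:\int_{-\infty}^c(\psi')_-<U\le\int_{-\infty}^c(\psi')_+\Big\}.
\end{equation}
Both integrals are nondecreasing in $c$, so $I$ is an interval, possibly empty.

\begin{proposition}\label{prop-2}
Let (\ref{score}) be a polynomial score for $V$. For all $\theta\in\R$ and $\nu\in V$, the interval (\ref{CI}) satisfies $\PP\{\theta\in I\}=1-\alpha$ and
\[
\E|I|\le C_\alpha\Big\{\|w\|_2\sqrt d+\max_{2\le i\le d}\|P_i\|^{1/i}\big(\sqrt i+\|\nu_\perp\|_2\big)\Big\}.
\]
\end{proposition}

\section{Theoretical Results}

We first show that the inflation degree determines the optimal length for an arbitrary design. We then make the upper bound uniform in $\beta$, and finally evaluate it by means of the bias and noise factors.

\subsection{Optimal length for an arbitrary design}

\begin{theorem}\label{th-1}
For every design $X$ and all $n$, $p$, $j$ and $s$,
\begin{equation}\label{th-1-1}
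\frac{\sigma}{12}\sqrt{\frac{d_j(s)}n}\ \le\ L_j^0(s)\ \le\ C_\alpha\,\sigma\sqrt{\frac{d_j(s)}n}.
\end{equation}
Moreover, if $d_j(s)<\infty$, there is one exact interval such that, for all $\beta\in\scrB_s$,
\[
\E_\beta|I|\le C_\alpha\big(\sigma+\|X_{-j}\beta_{-j}\|_2\big)\sqrt{d_j(s)/n}.
\]
\end{theorem}

Together with Proposition \ref{prop-1}, the theorem has three immediate consequences. Exact intervals of finite expected length exist if and only if $x_j$ is not a combination of $s$ other design vectors. If $s\ge\mathrm{VIF}_j$, the least squares interval is optimal up to a constant, so sparsity cannot improve the order of the length. If $x_j^\perp=0$, every exact confidence set has expected length at least $\sigma\sqrt{s/n}/12$ at the origin.

\begin{remark}
The origin is not special. For any given $\beta^0\in\scrB_{s_0}$ with $s_0<s$, subtract $X\beta^0$ from $y$. The optimal expected length at $\beta^0$ then obeys (\ref{th-1-1}) with $d_j(s-s_0)$ on the left and $d_j(s+s_0)$ on the right.
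\end{remark}

\begin{remark}
The proof of (\ref{th-1-1}) uses only that $V_s$ is closed under multiplication by scalars. The result therefore holds for any cone of nuisance means, such as those arising from group sparse or low rank coefficients, with the degree defined by (\ref{degree}).
\end{remark}

\subsection{Uniform bounds}
The dependence on $\|X_{-j}\beta_{-j}\|_2$ can be removed with an initial estimator. Only its prediction error matters, so no compatibility condition is required.

\begin{theorem}\label{th-2}
For every design with $x_j^\perp=0$ and every integer $k\ge1$,
\[
\frac{\sigma}{12}\sqrt{\frac{d_j(s)}n}\ \le\ L_j^*(s)\ \le\ C_\alpha\,\sigma\sqrt{\frac{d_j(2s+k)}n\Big\{1+\frac{s\log(ep/s)}k\Big\}} .
\]
\end{theorem}

With $k=s$, the two sides differ by a tripling of the sparsity and a factor $\sqrt{\log(ep/s)}$. We do not know whether this factor can be removed for every design. It is absent in Corollary \ref{cor-1} below.

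\subsection{Checking the degree by bias and noise factors}
The regression that defines $d_j(s)$ is very large. The next theorem bounds its outcome by quantities that are computed in the course of the LDPE.

\begin{theorem}\label{th-3}
Suppose that there are score vectors $z_1,\ldots,z_p$ and a number $0<\kappa\le10^{-7}$ with
\begin{equation}\label{cond}
s\log^3(ep)\max_{k\le p}\eta_k\tau_k\le\kappa .
\end{equation}
Then, for every $j$,
\[
L_j^*(s)\le C_\alpha\,\sigma\Big(\max_{k\le p}\tau_k\Big)\sqrt{s\Big\{1+\frac{\log p}{\log(1/\kappa)}\Big\}} .
\]
In particular, $d_j(s)\le Cs\,(n\max_k\tau_k^2)\{1+\log p/\log(1/\kappa)\}$ for a numerical constant $C$.
\end{theorem}

When $\eta_k\asymp\sqrt{\log p}$ and $\tau_k\asymp n^{-1/2}$, condition (\ref{cond}) agrees with the requirement $s\log p\ll\sqrt n$ of \cite{ZZ14} up to a power of $\log p$.

\begin{corollary}\label{cor-1}
Fix $M<\infty$ and $\epsilon>0$, and let $n$ be sufficiently large. Suppose that $p\le n^M$ and $s\le n^{1/2-\epsilon}$, and that $X$ admits scores with $\max_k\eta_k\le M\sqrt{\log p}$ and $\max_k\tau_k\le Mn^{-1/2}$. Then
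\[
L_j^0(s)\asymp L_j^*(s)\asymp\sigma\min\Big\{\sqrt{s/n},\ 1/\|x_j^\perp\|_2\Big\},
\]
with constants depending only on $(\alpha,M,\epsilon)$.
\end{corollary}

The conditions on the scores hold for every member of the design class in \cite[Section 3.4]{ZZ14}, with $M$ depending on the constants of that class. No randomness or genericity of the design is used.

The approximate interval for $\beta_j$ in \cite{ZZ14} places no condition on the bias factors of the other variables. Exact intervals behave differently.

\begin{theorem}\label{th-4}
Let $2s<n<p$ and $\epsilon>0$. There is a design with the following two properties.\\
(i) The score $z_j=x_j$ has $\tau_j=n^{-1/2}$ and $\eta_j\le\epsilon$. If the initial estimator is least squares over $\scrB_s$, the interval of half-width $\sigma n^{-1/2}\Phi^{-1}(1-\alpha/2)$ around the LDPE has coverage within $\epsilon$ of $1-\alpha$ throughout $\scrB_s$.\\
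(ii) The inflation degree satisfies $d_j(s)\ge sp/n$. Hence $L_j^0(s)\ge\sigma\sqrt{sp}/(12n)$.
\end{theorem}

\section{Discussion}

The least squares length $\sigma\sqrt{\mathrm{VIF}_j/n}$ extends to all designs once the variance inflation factor is replaced by the inflation degree. On the designs of Corollary \ref{cor-1} with $x_j^\perp=0$, exact intervals exist and shrink to zero, but they are longer than the LDPE interval by a factor of order $\sqrt s$. No refinement of the bias correction can therefore remove the coverage error entirely and keep the length $n^{-1/2}$ as $s\to\infty$. Theorem \ref{th-4} shows that the cost can be much larger, which supports the reservations about similarity expressed in \cite{PW99}.

The results have several limitations. The lower bounds remain valid when $\sigma$ is unknown, but the constructions do not cover that case. The intervals are randomized, their constants are large, and we have no efficient algorithm for them. Hard sparsity is also essential. A capped-$\ell_1$ constraint on $\beta_{-j}$ admits an open set of nuisance vectors, so by analyticity exact coverage under that constraint implies exact coverage for all $\beta$. The main remaining problems are a version of Theorem \ref{th-1} for unknown $\sigma$ and the removal of the logarithm in Theorem \ref{th-2}.

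\section{Appendix}

We work in the model (\ref{norm}). Lengths for $\beta_j$ are obtained by multiplying by $\sigma/\sqrt n$. Two standard facts are used. First, if $f$ is bounded or a polynomial, then $F(x)=\E f(x+\xi)$ is entire and, for real $x$,
\begin{equation}\label{parseval}
\E f^2(x+\xi)=\sum_{k\ge0}\frac{\|\nabla^kF(x)\|^2}{k!}=\pi^{-n}\int_{\mathbb C^n}|F(\zeta)|^2e^{-\|\zeta-x\|_2^2}\,d\zeta .
\end{equation}
The first equality is Parseval's identity for Hermite polynomials, and the second holds for every entire $F$ \cite{Bar61}. Second, if $Z$ is a $\lambda$-Lipschitz function of $\xi$, then \cite[Theorem 5.5]{BLM13}
\begin{equation}\label{conc}
\E e^{t(Z-\E Z)}\le e^{t^2\lambda^2/2},\qquad t\in\R .
\end{equation}

The following lemma is a bound of Barankin type, in the spirit of \cite{JSHBE14}.

\begin{lemma}\label{lm-1}
Let $f$ be bounded, and suppose that $F(\mu)=\E f(\mu+\xi)$ vanishes on $V_s$. If $N$ is Poisson with mean $t^2$, then
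\[
F(ta)^2\le\E f^2(ta+\xi)\ \E\{1-R_j^2(N,s)\}.
\]
\end{lemma}

{\bf Proof.} Expand $G(\mu)=F(\mu)\exp(ta^T\mu-t^2/2)$ as $\sum_dG_d(\mu)$, with $G_d$ homogeneous of degree $d$. We have $|G(\zeta)|^2e^{-\|\zeta\|_2^2}=|F(\zeta)|^2e^{-\|\zeta-ta\|_2^2}$, so (\ref{parseval}) gives $\sum_dd!\,\|G_d\|^2=\E f^2(ta+\xi)$. Since $V_s$ is a cone, each $G_d$ vanishes on it. By (\ref{dual}) and the Cauchy--Schwarz inequality,
\[
F(ta)^2e^{t^2}=G(ta)^2\le\Big(\sum_dd!\,\|G_d\|^2\Big)\sum_d\frac{t^{2d}}{d!}\{1-R_j^2(d,s)\}.
\]
This is the assertion. $\hfill\square$

\medskip
{\bf Proof of Proposition \ref{prop-1}.} (i) The space $W(d,s)$ is contained in the $d$-th symmetric power of the column space of $X_{-j}$, and equals it when $d\le s$. The projection of $a^{\otimes d}$ on that symmetric power is the $d$-th tensor power of the projection of $a$. Hence $R_j^2(d,s)\le(1-1/\mathrm{VIF}_j)^d$, with equality for $d\le s$. The claim follows from $1-dx\le(1-x)^d\le e^{-dx}$ for $0\le x\le1$.

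(ii) If $a\in V_s$, then $R_j(d,s)=1$ for all $d$. Otherwise, for each of the finitely many subspaces forming $V_s$, choose a linear function that vanishes on it and not at $a$. Their product shows, by (\ref{dual}), that $R_j(d,s)<1$ for some $d$. Now $R_j(d,s)$ is the smallest norm of a homogeneous polynomial of degree $d$ that agrees with $(a^T\mu)^d$ on $V_s$. Taking powers of the minimizer gives $R_j(md,s)\le R_j(d,s)^m$, which tends to zero.

(iii) Suppose that $\PP\{\widehat\theta\le\theta\}=\gamma$ throughout the model with $s=1$. For each $c$, the function $F_c(\mu)=\PP_{ca+\mu}\{\widehat\theta\le c\}-\gamma$ vanishes on $V_1$, where the subscript is the mean of $y$. Since $R_j^2(0,1)=R_j^2(1,1)=1$, Lemma \ref{lm-1} gives $|F_c(ta)|\le t^2$. Thus, for $t>0$,
\[
\PP_{ca}\{c<\widehat\theta\le c+t\}=F_{c+t}(-ta)\le t^2 .
\]
The $L_3(\PP_{ca})$ norm of $d\PP_0/d\PP_{ca}$ is $e^{c^2}$. By H\"older's inequality, the same event has $\PP_0$-probability at most $e^{c^2}t^{4/3}$. Cover a bounded interval by $O(1/t)$ such cells and let $t\to0$. Then $\widehat\theta$ falls in every bounded interval with probability zero, which is impossible. $\hfill\square$

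\medskip
The next lemma collects the properties of the functions in (\ref{g}). Derivatives are understood almost everywhere.

\begin{lemma}\label{lm-2}
Let $T\ge8\sqrt d$. Then
\begin{equation}\label{lm-2-1}
|q_T|+T|q_T'|\le e^{-T^2/8}\omega_T,\qquad |g_{T,i}|+T|g_{T,i}'|\le(80/T)^i\omega_T\quad(2\le i\le d).
\end{equation}
If $Z\sim N(b,1)$, then $\E g_{T,i}(Z)=b^{d-i}\,\E g_{T,d}(Z)$ for $0\le i\le d$.
\end{lemma}

{\bf Proof.} We drop the subscript $T$. Mehler's formula states that
\[
\sum_kr^k\hh_k^2(x)=\{\pi(1-r^2)\}^{-1/2}\exp\{-x^2(1-r)/(1+r)\}.
\]
With $r=1/4$ it gives $|\hh_k(x)|\le2^ke^{-x^2/4}$. The identity $\hh_k'=\sqrt{k/2}\,\hh_{k-1}-\sqrt{(k+1)/2}\,\hh_{k+1}$ then gives $|\hh_k|+|\hh_k'|\le3\sqrt d\,2^ke^{-x^2/4}$ for $k<d$. Since $1-\omega$ vanishes on $[-T,T]$, we have $|\int(1-\omega)\hh_k|\le2^{k+1}\sqrt\pi\,e^{-T^2/4}$. Therefore
\[
|q|+|q'|\le2\sqrt{\pi d}\,4^de^{-T^2/4-x^2/4}\le e^{3d-T^2/4}\,\omega .
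\]
The first bound follows because $3d+\log T\le T^2/8$.

By construction, $g_0$ is even and $g_0\varphi$ is orthogonal to all polynomials of degree less than $d$. Hence $g_i(-x)=(-1)^ig_i(x)$ for $i\le d$, and it suffices to consider $x\ge0$. There
\[
g_i(x)=\int_0^\infty\frac{t^{i-1}}{(i-1)!}\,e^{-xt-t^2/2}g_0(x+t)\,dt .
\]
Let $m=\max(x,T)$. The function $|g_0|+T|g_0'|$ is at most $4$ everywhere and at most $e^{-T^2/8}$ on $(-T,T)$. If $x+t\ge T$, then $x+t/2\ge m/2$. If $x+t<T$, then $T^2\ge tm$. In both cases,
\[
e^{-xt-t^2/2}\big(|g_0|+T|g_0'|\big)(x+t)\le4e^{-tm/8}.
\]
Differentiating under the integral, we get $|g_i|+T|g_i'|\le(8+32i)(8/m)^i$ for $1\le i\le d$. For $i\ge2$ this is at most $(80/m)^i\le(80/T)^i\omega$.

Finally, $(g_i\varphi)'=-g_{i-1}\varphi$, so $g_{i-1}(x)=xg_i(x)-g_i'(x)$. Gaussian integration by parts gives $\E g_{i-1}(Z)=b\,\E g_i(Z)$. $\hfill\square$

\medskip
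{\bf Proof of Proposition \ref{prop-2}.} Take $A\ge8$, so that Lemma \ref{lm-2} applies to the random $T$.

\emph{Step 1: the mean of $\psi(\theta)$.} The variables $u$, $v+\xi$ and $v-\xi$ are independent. We have $u-\theta/\varsigma\sim N(b,1)$ with $b=w^T\nu/\varsigma$, and $v\pm\xi\sim N(\mu/\sqrt2,2I_n)$. Averaging a polynomial over $N(0,2I_n)$ noise applies the operator $e^{\Delta}$, so $\E Q_i(v+\xi)=P_i(\nu)/\varsigma^i$. The scale $T$ is a function of $v-\xi$. Given $v-\xi$, the expression in braces in (\ref{psi}) at $c=\theta$ has mean
\[
1-\Gamma\Big\{b^d+\sum_ib^{d-i}P_i(\nu)/\varsigma^i\Big\}=1-\Gamma P(\nu)/\varsigma^d=1,
\]
where $\Gamma$ is the conditional mean of $g_{T,d}(u-\theta/\varsigma)$. The functions $g_{T,i}$ are bounded uniformly in $T$, so Fubini's theorem gives $\E\psi(\theta)=1-\alpha$.

\emph{Step 2: a bound valid for every $v$.} Fix $v$, and let $\|\cdot\|_{L_r}$ refer to the distribution of $\xi$. We compare a polynomial with the size of all its derivatives at a nearby random point. Comparisons of this kind are used for polynomial threshold functions in \cite{OST20}.

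Write $N_i=\|J\|$, where $J=(\nabla^kQ_i/\sqrt{k!})_{k\le i}$. The derivative of $J$ in any unit direction has squared norm at most $\sum_kk\|\nabla^kQ_i\|^2/k!\le iN_i^2$. Thus $\log N_i$ is $\sqrt i$-Lipschitz. Let $m_i=\E_\xi\log N_i(v-\xi)$. By (\ref{parseval}), Jensen's inequality, the symmetry of $\xi$ and (\ref{conc}),
\[
\|Q_i(v+\xi)\|_{L_2}=\|\E_\xi J(v+\xi)\|\le\E_\xi N_i(v-\xi)\le e^{m_i+i/2},\qquad
\|1/N_i(v-\xi)\|_{L_4}\le e^{-m_i+2i}.
\]
H\"older's inequality gives $\|Q_i(v+\xi)/N_i(v-\xi)\|_{L_{4/3}}\le e^{5i/2}$. Put
\[
D=e^{-A^2/8}+\sum_{i\ge2}(80/A)^i\,|Q_i(v+\xi)|/N_i(v-\xi).
\]
We may now choose $A$, depending on $\alpha$ only, so that $\|D\|_{L_{4/3}}\le\alpha e^{-8}$ for all $v$.

\emph{Step 3: $\psi$ is the inclusion probability of $I$.} Put $x=u-c/\varsigma$. By (\ref{scale}) and (\ref{lm-2-1}), the expression in braces in (\ref{psi}) equals $\omega_T(x)+r(x)$, where $|r|+T|r'|\le D\omega_T$. As a function of $\xi$, $\log T$ is $1$-Lipschitz, so $\log\omega_T(x)$ is $2$-Lipschitz. By (\ref{conc}) and Jensen's inequality, $\|\omega_T(x)\|_{L_4}\le e^8\,\E_\xi\omega_T(x)$. It follows that $\E_\xi|r(x)|\le\alpha\,\E_\xi\omega_T(x)$, and hence
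\begin{equation}\label{psi-bd}
0\le\psi(c)\le\E_\xi\,\omega_T(u-c/\varsigma).
\end{equation}
In particular, the Lipschitz function $\psi$ vanishes at $\pm\infty$. Since $\int|\omega_T'|=2$ and $\int\omega_T=4T$,
\[
\int|\psi'|\le(1-\alpha)(2+4\,\E_\xi D)\le2 .
\]
The two integrals in (\ref{CI}) therefore lie in $[0,1]$ and differ by $\psi(c)\ge0$. Thus $\PP\{c\in I\mid u,v\}=\psi(c)$, and Step 1 gives the coverage.

\emph{Step 4: the length.} By (\ref{psi-bd}), $\E|I|\le4\varsigma\,\E T$. Apply (\ref{parseval}), rescaled to variance $2$, to each derivative of $Q_i$. This gives
\[
\|w\|_2^{2i}\,\E N_i^2(v-\xi)=\sum_{k,l}\frac{2^l\|\nabla^{k+l}P_i(\mu/\sqrt2)\|^2}{k!\,l!}
=\sum_{k\le i}\frac{3^k\|\nabla^kP_i(\nu_\perp/\sqrt2)\|^2}{k!}.
\]
Also $\|\nabla^kP_i(x)\|/\sqrt{k!}\le\binom ik\,i^{k/2}\|x\|_2^{i-k}\|P_i\|$. Hence $\E N_i^2(v-\xi)\le(3B^2)^i$, where
\[
B=\max_i\|P_i\|^{1/i}\big(\sqrt i+\|\nu_\perp\|_2\big)/\|w\|_2 .
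\]
Since $\max_iN_i^{1/i}/(2B)\le1+\sum_iN_i^2/(2B)^{2i}$, we obtain $\E T\le A(\sqrt d+8B)$. $\hfill\square$

\medskip
{\bf Proof of Theorem \ref{th-1}.} Write $d=d_j(s)$. Let $I$ be an exact set for $\theta$, let $|c|\le\sqrt d/2$, and put $\pi_c=\PP_0\{c\in I\}$. Define $f(x)=\PP\{c\in I\mid y=x+ca\}-(1-\alpha)$. By (\ref{exact}), its mean function $F$ vanishes on $V_s$. Moreover,
\[
F(-ca)=\pi_c-(1-\alpha),\qquad \E f^2(-ca+\xi)\le F(-ca)^2+\pi_c .
\]
If $N$ is Poisson with mean $c^2$, then $\E\{1-R_j^2(N,s)\}\le1/2+\PP\{N\ge d\}/2\le5/8$ by Markov's inequality. Lemma \ref{lm-1} gives $(1-\alpha-\pi_c)^2\le5\pi_c/3$. As $\alpha\le1/2$, this forces $\pi_c>1/12$. The lower bound follows from $\E_0|I|=\int\pi_c\,dc$. The argument includes the case $d=\infty$.

Now let $d<\infty$. Scale the residual of $a^{\otimes d}$ to a polynomial $P$ with $P(a)=1$. It vanishes on $V_s$, and $\|P\|^2\le2$ by (\ref{dual}). The polynomial $G=(a^T\mu)^d-P$ is orthogonal to $a^{\otimes d}$, so $G(a)=0$ and $\|G\|\le1$.

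Every homogeneous polynomial $H$ of degree $m$ can be written as $\sum_i(a^T\mu)^{m-i}H_i(\mu_\perp)$, and then $\|H\|^2=\sum_i\|H_i\|^2/\binom mi$. Consequently,
\begin{equation}\label{graded}
\|H\|\le1\quad\Longrightarrow\quad\|H_i\|^{1/i}\le\sqrt{em/i},\qquad1\le i\le m .
\end{equation}
For $H=G^2$, the components with $i=0$ and $i=1$ vanish. Thus $(a^T\mu)^{2d}-G^2$, which is a multiple of $P$, is a polynomial score for $V_s$ with $w=a$. Proposition \ref{prop-2} and (\ref{graded}) give $\E|I|\le C_\alpha\sqrt d\,(1+\|\nu_\perp\|_2)$. $\hfill\square$

\medskip
The initial estimator enters through the following lemma.

\begin{lemma}\label{lm-3}
Let $\widehat\mu=\widehat\theta a+\widehat\nu$, with $\widehat\nu\in V_s$, be a point of $\R a+V_s$ nearest to $y$. Then $\E\|(\nu-\widehat\nu)_\perp\|_2\le C\sqrt{s\log(ep/s)}$ for a numerical constant $C$. If (\ref{score}) is a polynomial score for $V_{2s}$, then
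\[
\frac{\sqrt n}{\sigma}L_j^*(s)\le C_\alpha\Big\{\|w\|_2\sqrt d+\max_i\|P_i\|^{1/i}\big(\sqrt i+\sqrt{s\log(ep/s)}\big)\Big\}.
\]
\end{lemma}

{\bf Proof.} For fixed $\mu$, the error $\widehat\mu-\mu$ lies in one of at most $\binom ps$ subspaces of dimension at most $2s+1$. The inequality $\|y-\widehat\mu\|_2\le\|y-\mu\|_2$ bounds its norm by twice the largest norm of a projection of $y-\mu$ on these subspaces. By (\ref{conc}), that maximum has mean at most $\sqrt{2s+1}+\sqrt{2s\log(ep/s)}$. The first claim follows, since $(\nu-\widehat\nu)_\perp=(\mu-\widehat\mu)_\perp$.

The vectors $(y\pm\xi)/\sqrt2$ are independent observations from (\ref{norm}) with parameters $(\theta,\nu)/\sqrt2$. Compute $\widehat\nu$ from the first and subtract it from the second. Conditionally on the first observation, the remaining nuisance mean is a fixed element of $V_{2s}$. Apply Proposition \ref{prop-2} conditionally, and multiply the interval by $\sqrt2$. $\hfill\square$

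\medskip
{\bf Proof of Theorem \ref{th-2}.} The lower bound is contained in Theorem \ref{th-1}. For the upper bound, note that $V_m+\R a_l\subseteq V_{m+1}$ for $l\ne j$. Therefore
\begin{equation}\label{deriv}
P=0\hbox{ on }V_{m+1}\quad\Longrightarrow\quad x^T\nabla P=0\hbox{ on }V_m\quad\hbox{for all $x$ in the column space of }X_{-j}.
\end{equation}
Since $x_j^\perp=0$, we may take $x=a$.

Assume that $d=d_j(2s+k)$ is finite. Let $P=\sum_i(a^T\mu)^{d-i}P_i(\mu_\perp)$ be the scaled residual from the proof of Theorem \ref{th-1}, now for $V_{2s+k}$. Then $P_0=1$, and $\|P_i\|^{1/i}\le\sqrt{ed/i}$ by (\ref{graded}). The operator $\mathcal D=d-(a^T\mu)\,a^T\nabla$ multiplies the $i$-th term by $i$. By (\ref{deriv}), the polynomial $\prod_{l=1}^k(1-\mathcal D/l)P$ vanishes on $V_{2s}$. Its $i$-th term is that of $P$ times $\prod_{l\le k}(1-i/l)$. This factor is $1$ for $i=0$, is zero for $1\le i\le k$, and has modulus $\binom{i-1}{k}\le2^i$ for $i>k$. We thus have a polynomial score with $w=a$, whose components vanish for $1\le i\le k$ and have norm at most $(4ed/i)^{i/2}$ for $i>k$. Lemma \ref{lm-3} completes the proof. $\hfill\square$

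\medskip
{\bf Proof of Theorem \ref{th-3}.} We construct a polynomial score whose degree along each $a_l$, $l\ne j$, is less than a number $K$. That such derivative conditions yield equations for sums of few points is the idea of prolongation \cite{SS09}. We solve them with the homological perturbation lemma \cite{Cra04}, whose short argument is included. The essential point is the choice of norm in Step 3.

\emph{Step 1: constants and coordinates.} Put $\rho=\max_k\eta_k\tau_k$, $\tau=\sqrt n\max_k\tau_k$, $\ell=\log(ep)$ and
\[
K=1+\lceil8\ell/\log(1/\kappa)\rceil,\qquad d=2Ks,\qquad\Lambda=d^{1+1/K}\sqrt\ell,\qquad\lambda=6\rho\Lambda .
\]
Then $2\le K\le3\ell$ and $8pd\le(ep)^4$, so $(8pd)^{1/K}\le\kappa^{-1/2}$. By (\ref{cond}), $6K\rho d\sqrt\ell\le108\kappa$. Hence
\begin{equation}\label{small}
K\lambda\le108\sqrt\kappa\le1/20,\qquad8p\lambda^K=8pd\,(6\rho d\sqrt\ell)^K\le1 .
\end{equation}
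The vectors $w_k=z_k/z_k^Ta_k$ satisfy $\|w_k\|_2\le\tau$ and $|w_k^Ta_l|\le\rho$ for $l\ne k$. For $k\ne j$, replace $w_k$ by $w_k-(w_k^Ta_j)w_j$ and rescale it so that $w_k^Ta_k=1$. After this change,
\[
w_k^Ta_j=0\quad(k\ne j),\qquad|w_k^Ta_l|\le2\rho\quad(k\ne l),\qquad\|w_k\|_2\le2\tau .
\]
Let $m_1,\ldots,m_p$ be formal variables and $D_k=\partial/\partial m_k$. Under the substitution $m_k=w_k^T\mu$, differentiation along $a_l$ corresponds to $D_l+E_l$, where $E_l=\sum_{k\ne l}(w_k^Ta_l)D_k$. We seek a homogeneous $f$ of degree $d$, close to $f_0=m_j^d/d!$, such that
\begin{equation}\label{system}
(D_l+E_l)^Kf=0\qquad\hbox{for all }l\ne j .
\end{equation}

\emph{Step 2: the unperturbed system.} For a multi-index $\gamma$, write $m^{[\gamma]}=\prod_km_k^{\gamma_k}/\gamma_k!$. In this basis, $D_k$ lowers $\gamma_k$ by one, or gives zero if $\gamma_k=0$. Let $S_k$ raise $\gamma_k$ by one. Take anticommuting symbols $e_l$, $l\ne j$, with ordered products $e_J$. We also write $e_l$ for left multiplication by $e_l$, and $\iota_l$ for the corresponding contraction, so that $e_l\iota_k+\iota_ke_l=1\{k=l\}$.

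Let $\scrC^q$ be the span of the elements $m^{[\gamma]}e_J$ with $|J|=q$ and $|\gamma|+Kq=d$. With sums over $l\ne j$, define
\[
\delta=\sum_l(D_l+E_l)^Ke_l,\qquad\delta_0=\sum_lD_l^Ke_l,\qquad\delta_1=\delta-\delta_0,\qquad\delta_0^*=\sum_lS_l^K\iota_l .
\]
The differential operators commute, so $\delta^2=\delta_0^2=0$. The system (\ref{system}) reads $\delta f=0$.

Call an index $l\ne j$ \emph{heavy} for $m^{[\gamma]}e_J$ if $l\in J$ or $\gamma_l\ge K$, and let $H$ be the number of heavy indices. Both $\delta_0$ and $\delta_0^*$ preserve the set of heavy indices. The terms of $\delta_0\delta_0^*+\delta_0^*\delta_0$ with two different indices cancel. The term with index $l$ acts as $1\{l\in J\}+1\{l\notin J,\gamma_l\ge K\}$. Hence this operator is multiplication by $H$. On $\scrC^1$ and $\scrC^2$, where $H\ge1$, put $h=\delta_0^*H^{-1}$. Then
\begin{equation}\label{homotopy}
\delta_0h+h\delta_0=1\quad\hbox{on }\scrC^1 .
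\end{equation}

\emph{Step 3: a contraction.} Let $|\cdot|_1$ be the weighted $\ell_1$ norm of the coefficients in which $m^{[\gamma]}e_J$ has weight
\[
H!\,d^{-H}\Lambda^{d-\gamma_j}.
\]
For $J\ne\emptyset$, let $|\cdot|_2$ be the norm with this weight divided by $H$. Then $|hx|_1\le2|x|_2$ on $\scrC^1$ and $\scrC^2$. We bound $|\delta_1x|_2$ for a basis element $x$ of $\scrC^0$ or $\scrC^1$, using
\[
\delta_1=\sum_{l\ne j}\sum_{i=1}^K\binom KiE_l^iD_l^{K-i}e_l .
\]

Consider first $D_l^{K-i}e_lx$. If $l$ is one of the $H$ heavy indices of $x$, its $|\cdot|_2$ norm is at most $|x|_1/H$. Otherwise $l$ becomes heavy, and the norm is at most $|x|_1/d$. At most $d$ indices of the second kind have $\gamma_l\ge1$. For those with $\gamma_l=0$, only the term $i=K$ is nonzero.

Consider next the action of $E_l$ on an element $m^{[\gamma]}e_J$ with $l\in J$, $|\gamma|\le d$ and $H'$ heavy indices. The operator $D_j$ multiplies the weight by $\Lambda$. At most $H'-1$ of the operators $D_k$ remove a heavy index, and each of these multiplies the $|\cdot|_2$ weight by $d/(H'-1)$. At most $d$ other operators $D_k$ act nontrivially, and they leave the weight unchanged. On the span of such elements, the norm of $E_l$ is therefore at most $2\rho(\Lambda+2d)\le\lambda$.

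Summing over $l$ and $i$ and using (\ref{small}), we find that on both $\scrC^0$ and $\scrC^1$,
\begin{equation}\label{contract}
|h\delta_1x|_1\le\big[4\{(1+\lambda)^K-1\}+2p\lambda^K\big]\,|x|_1\le|x|_1/2 .
\end{equation}

\emph{Step 4: solution of the system.} By (\ref{contract}), the equation $f=f_0-h\delta_1f$ has a solution in $\scrC^0$ with $|f-f_0|_1\le|f_0|_1=1$. Using $\delta_0f_0=0$, (\ref{homotopy}), $\delta_0^2=0$ and $\delta^2=0$ in turn, we get
\[
\delta f=(1-\delta_0h)\delta_1f=h\delta_0\delta_1f=h\delta_0\delta f=-h\delta_1(\delta f).
\]
By (\ref{contract}) on $\scrC^1$, $\delta f=0$. This proves (\ref{system}).

\emph{Step 5: the score.} Let $P(\mu)=d!\,f(w_1^T\mu,\ldots,w_p^T\mu)$. If $S$ is a set of at most $2s$ indices other than $j$, then $P(\sum_{l\in S}b_la_l)$ is homogeneous of degree $2Ks$ in $b$ and has degree less than $K$ in each $b_l$. It is therefore zero, so $P$ vanishes on $V_{2s}$.

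Every monomial of $f-f_0$ has a heavy index, because $f-f_0$ is in the range of $h$. Since $K\ge2$ and $w_k^Ta=0$ for $k\ne j$, the polynomial $P$ has the form (\ref{score}) with $w=w_j$. A monomial with $\gamma_j=d-i$ has $H\le i/K$, and hence weight at least $(d\sqrt\ell)^i$. It follows that
\[
\|P_i\|\le\frac{d!}{(d-i)!}\,(d\sqrt\ell)^{-i}(2\tau)^i\le(2\tau/\sqrt\ell)^i .
\]
Lemma \ref{lm-3} now gives $L_j^*(s)\le C_\alpha\sigma\tau\sqrt{d/n}$, which is the first claim. The bound on $d_j(s)$ follows from the lower bound in Theorem \ref{th-1} with $\alpha=1/2$. $\hfill\square$

\medskip
{\bf Proof of Corollary \ref{cor-1}.} For large $n$, (\ref{cond}) holds with $\kappa=n^{-\epsilon/2}$. Theorem \ref{th-3} and the least squares interval give the upper bound. Theorem \ref{th-1} and Proposition \ref{prop-1}(i) give the lower bound. $\hfill\square$

\medskip
{\bf Proof of Theorem \ref{th-4}.} Let $a=(1,0,\ldots,0)^T$ and $\gamma(t)=(\epsilon't^{n-1},t^{n-2},\ldots,t,1)^T$ with $\epsilon'>0$. Fix distinct real numbers $t_k$, $k\ne j$, and let $x_k$ be $\gamma(t_k)$ scaled to length $\sqrt n$.

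Any $n-1$ of the vectors $\gamma(t_k)_\perp$ are linearly independent, and they do not depend on $\epsilon'$. Since $2s\le n-1$, there is a constant $C'$, free of $\epsilon'$, such that $|a^T\nu|\le C'\epsilon'\|\nu_\perp\|_2$ on $V_{2s}$. The error of the LDPE of $\theta$ is $a^T(y-\mu)+a^T(\nu-\widehat\nu)$. The first term is $N(0,1)$. By Lemma \ref{lm-3}, the second tends to zero in $L_1$ as $\epsilon'\to0$, uniformly over $\scrB_s$. Also $\eta_j\to0$. This proves (i) for small $\epsilon'$.

Let $P$ be homogeneous of degree $d$ and vanish on $V_s$. The vectors $x_k$, $k\ne j$, span $\R^n$. By (\ref{deriv}), all derivatives of $P$ of order less than $s$ vanish at each $\gamma(t_k)$. Thus $P(\gamma(t))$ has at least $s(p-1)$ zeros, counted with multiplicity. Its degree is at most $d(n-1)$, and its coefficient of $t^{d(n-1)}$ is $(\epsilon')^dP(a)$. If $d(n-1)<s(p-1)$, it follows that $P(a)=0$, and so $R_j^2(d,s)=1$. Hence $d_j(s)\ge s(p-1)/(n-1)\ge sp/n$, and Theorem \ref{th-1} gives (ii). $\hfill\square$

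\end{document}
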